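# Short Proofs Can Require Wide Sequents and Large Space: Trade-offs for Gödel-Löb Logic With and Without Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyon and Taher showed that proof-search in the tree-hypersequent calculus $\mathsf{CSGL}$ for $\mathsf{GL}$ runs in polynomial space if one keeps a single branch of each sequent. We prove three unconditional trade-offs showing that such savings cost exponentially in proof length. First, for each fixed $b$, some formulae have polynomial-size $\mathsf{CSGL}$ proofs with $b+1$ branches per sequent, while their analytic proofs with $b$ branches are exponentially long, even if sequents are reused. Second, for every polynomial bound on the number of branches, some formulae have polynomial-size $\mathsf{CSGL}$ proofs, while their cut-free tree-like proofs within the bound are exponentially long. Third, we allow both reuse and arbitrary cuts. For every polynomial space bound, some formulae then have polynomial-size proofs, while all their proofs within the bound are exponentially long. The third result also holds for the Hilbert (Frege) systems of $\mathsf{GL}$, $\mathsf K$, $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{Grz}$ and intuitionistic logic. Throughout, exponential means $2^{N^{\varepsilon}}$ for formulae of size $N$ and a fixed $\varepsilon>0$.

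## 1 Introduction

Gödel-Löb logic $\mathsf{GL}$ is the modal logic of provability in Peano Arithmetic [25]. Its proof systems differ in how much of a Kripke model a sequent may describe. A Gentzen sequent [24] describes one world, a linear nested sequent [17, 19] describes a path, and a sequent of Poggiolesi's calculus $\mathsf{CSGL}$ [22] describes a tree.

Trees can grow exponentially during proof-search, and Maggesi and Perini Brogi [21] asked for a search procedure that stays within polynomial space. Lyon and Taher [20] supplied one by *linearization*: every valid formula has a $\mathsf{CSGL}$ proof whose sequents are lines, and such a proof can be traversed in polynomial space. This is optimal in the worst case. It leaves open what happens to formulae that have short proofs. Does linearization preserve them? If it does not, can they be recovered by keeping more branches, caching lemmas, or allowing cut, while remaining in polynomial space?

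In this paper, we answer these questions negatively. The *width* of a tree sequent is its number of branches. All formulae below have size $n^{O(1)}$, with an exponent independent of the parameters $b$ and $k$. Our contributions are the following.

- First, width gives a strict hierarchy (Theorem 4.1). For each fixed $b$, there are formulae with $\mathsf{CSGL}$ proofs of width $b+1$ and size $n^{O(b)}$ whose proofs of width $b$ have length $2^{\Omega(n)}$, even with analytic cut and reuse of sequents. The case $b=1$ shows that linearization has an exponential cost.

- Second, no polynomial width suffices (Theorem 4.4). There are formulae with $\mathsf{CSGL}$ proofs of size $n^{O(k)}$ whose cut-free tree-like proofs of width $n^k$ have length $2^{\Omega(n)}$. So a short proof may need a single sequent that exceeds a given polynomial space bound.

- Third, cut does not remove the trade-off with space (Theorem 5.1). There are formulae with proofs of size $n^{O(k)}$, in which sequents are reused, such that every proof in space $n^k$ has length at least $2^{n^{1/3}}$, whatever cuts it uses. The same holds for Hilbert systems of many modal and superintuitionistic logics.

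These trade-offs are *supercritical* [23]: the blow-up persists far above the width or space that suffices for every valid formula. Beame, Beck and Impagliazzo [2] proved superpolynomial length bounds in superlinear space for resolution, and Beck, Nordström and Tang [4] extended them to polynomial calculus. Further supercritical trade-offs for resolution, cutting planes and monotone circuits appear in [6, 8, 11], and tree-like classical systems with bounded line size are studied in [7]. For non-classical Frege systems, Hrubeš [13] and Jeřábek [16] proved exponential length bounds, but their formulae have no short proofs in those systems at all. To our knowledge, no trade-off at arbitrary polynomial space was known for a system with unrestricted cut.

Several of our tools come from this literature. Theorem 4.1 uses random restrictions as in [3]. Theorem 4.4 starts from Ben-Sasson's tree-like size-width trade-off for pebbling formulae [5], and uses modal depth to compress a large pebbling formula into a small modal one. In Theorem 5.1, the shape of the formulae and the reading of modal inferences as Horn rules follow Hrubeš [13]. The additive sharing is that of private circuits [14], and the analysis of rectangles adapts lifting arguments from [9, 10, 12, 18]. The difficulty caused by cut is that the extracted Horn rules may be cyclic and need not fire in the order of the proof. Our lower bound therefore uses only the way the rules are laid out along the proof.

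**Outline of Paper.** Sections 2 and 3 fix the logics, calculi and complexity measures. Section 4 proves the two results on width, and Section 5 proves the result on space. Section 6 concludes.

## 2 Gödel-Löb Provability Logic

Formulae are built from atoms and $\bot$ using $\to$ and $\Box$. We abbreviate
$$\neg\varphi:=\varphi\to\bot,\qquad \varphi\vee\psi:=\neg\varphi\to\psi,\qquad \varphi\wedge\psi:=\neg(\varphi\to\neg\psi),\qquad \Diamond\varphi:=\neg\Box\neg\varphi .$$
Iterated connectives associate to the right. We write $\varphi^1:=\varphi$, $\varphi^0:=\neg\varphi$ and $[n]:=\{1,\dots,n\}$. For a list $\Theta=\theta_1,\dots,\theta_r$, the formula $\Theta\Rightarrow\psi$ is $\theta_1\to(\cdots\to(\theta_r\to\psi))$. Its *tails* are the formulae $\theta_i,\dots,\theta_r\Rightarrow\psi$. Logarithms are binary.

The logic $\mathsf{GL}$ consists of the formulae true in all transitive, conversely well-founded Kripke models. A *dead end* is a world without successors, so every boxed formula is true there.

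**Definition 2.1 (Fan, Fan System).** A *fan* is a frame consisting of an irreflexive root that sees finitely many dead ends, possibly none. A *reflexive fan* is the reflexive closure of a fan. A *fan system* is a Hilbert system with finitely many axiom schemes, modus ponens and, in the modal case, necessitation, that axiomatizes one of the following:

1. a normal modal logic valid on all fans;
2. a normal modal logic valid on all reflexive fans;
3. a superintuitionistic logic valid on all reflexive fans.

The usual systems for $\mathsf K$, $\mathsf{K4}$, $\mathsf{GL}$, $\mathsf T$, $\mathsf{S4}$, $\mathsf{Grz}$ and intuitionistic logic are fan systems.

## 3 Tree Sequents

We use the labeled presentation of [20]. A *tree sequent* $\mathcal T,\Gamma\vdash\Delta$ has a set $\mathcal T$ of relational atoms $xRy$ forming a tree, and sets $\Gamma,\Delta$ of formulae labeled by its vertices. It is *flat* if it has one label. Its *width* is the number of leaves of the tree, so lines have width $1$.

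A sequent is *initial* if its antecedent contains some $x:\bot$, or if some $x:p$ or $x:\Box\varphi$ occurs on both sides. The other rules of $\mathsf{CSGL}$ are shown below, with $y$ fresh in $\Box\mathsf R$. Contexts may contain the principal formula.

$$\frac{\mathcal T,\Gamma,x:\psi\vdash\Delta\qquad \mathcal T,\Gamma\vdash x:\varphi,\Delta}{\mathcal T,\Gamma,x:\varphi\to\psi\vdash\Delta}\,{\to}\mathsf L\qquad \frac{\mathcal T,\Gamma,x:\varphi\vdash x:\psi,\Delta}{\mathcal T,\Gamma\vdash x:\varphi\to\psi,\Delta}\,{\to}\mathsf R$$

$$\frac{\mathcal T,xRy,\Gamma,x:\Box\varphi,y:\varphi\vdash\Delta}{\mathcal T,xRy,\Gamma,x:\Box\varphi\vdash\Delta}\,\Box\mathsf L\qquad \frac{\mathcal T,xRy,\Gamma,x:\Box\varphi,y:\Box\varphi\vdash\Delta}{\mathcal T,xRy,\Gamma,x:\Box\varphi\vdash\Delta}\,\mathsf{4L}$$

$$\frac{\mathcal T,xRy,\Gamma,y:\Box\varphi\vdash y:\varphi,\Delta}{\mathcal T,\Gamma\vdash x:\Box\varphi,\Delta}\,\Box\mathsf R$$

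We also consider two further rules. The rule $\mathsf{cut}$ infers $\mathcal T,\Gamma\vdash\Delta$ from $\mathcal T,\Gamma\vdash x:\varphi,\Delta$ and $\mathcal T,\Gamma,x:\varphi\vdash\Delta$. The rule $\mathsf{str}$ infers $S'$ from $S$ whenever some map on labels sends the antecedent and consequent of $S$ into those of $S'$. It subsumes weakening and the renaming and merging of labels. All these rules preserve validity (see [20, 22] for those of $\mathsf{CSGL}$).

**Definition 3.1 (Proof).** A *proof* of $\varphi$ is a sequence $S_1,\dots,S_L$ ending in $\vdash x:\varphi$, in which each sequent is initial or is inferred from specified earlier ones. Its *length* is $L$, its *size* is its number of symbols, and its *width* is the largest width of its sequents. It is *tree-like* if each $S_i$ with $i<L$ is used exactly once, and *analytic* if it contains only subformulae of $\varphi$. A *$\mathsf{CSGL}$ proof* is a tree-like proof using neither $\mathsf{cut}$ nor $\mathsf{str}$.

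**Definition 3.2 (Space).** The *memory* at step $i$ consists of $S_i$ and all earlier sequents used at some step $j\ge i$. Its *weight* is the number of distinct subformulae occurring in it, plus the sum of the numbers of labels of its sequents. The *space* of a proof is the largest weight of a memory. Length, size and space of Hilbert proofs are defined in the same way, without labels.

This is the usual model of proof space [1], in which a forgotten sequent may be derived again. Weight is at most the number of symbols. Since shared subformulae count once, our space lower bound also applies when formulae are stored as circuits.

Our upper bounds use two routine facts about a box-free formula $\psi$. A sequent has a $\mathsf{CSGL}$ proof of length $O(|\psi|)$ if $x:\psi$ occurs on both sides. The same holds if every atom of $\psi$ occurs at $x$ on one side, and $x:\psi$ occurs on the side contrary to its resulting truth value.

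## 4 The Cost of Bounded Width

**Constant Width.** Fix $b\ge1$ and let $n\ge 2$ be a power of two. Let $P$ be the parity of $q_1,\dots,q_n$, written as a balanced tree of the operation $(\varphi\wedge\neg\psi)\vee(\neg\varphi\wedge\psi)$. Put $c_0:=1$, $c_1=\dots=c_b:=0$, and $H_{i,l,\epsilon}:=\Box\neg(r_i\wedge q_l^{\epsilon})$. Define $\chi_{b,n}:=\Theta\Rightarrow\bot$, where $\Theta$ lists
$$\Diamond(r_i\wedge P^{c_i})\quad(0\le i\le b),\qquad\qquad \bigvee_{i=0}^{b}H_{i,l,\epsilon_i}\quad(l\in[n],\ \epsilon_0+\dots+\epsilon_b\text{ odd}).$$
For fixed $b$, this formula has size $O(n^2)$. The diamonds supply the rows of a $0/1$ matrix with odd total, and the disjunctions say that no column is odd.

**Theorem 4.1.** *Fix $b\ge1$. Then $\chi_{b,n}$ has a $\mathsf{CSGL}$ proof of width $b+1$ and size $n^{O(b)}$. Every analytic proof of it in $\mathsf{CSGL}+\mathsf{str}+\mathsf{cut}$ of width at most $b$ has length $2^{\Omega(n)}$.*

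*Proof.* For the upper bound, work bottom-up and create one child for each diamond. Maintain a dyadic interval of columns whose parity formula occurs at every child, and occurs in the antecedent at an odd number of them. Decompose this formula at all children. Apart from cases with a formula on both sides, this yields $2^{b+1}$ cases. In each, one half of the interval inherits the invariant. After $\log n$ rounds we reach an odd column, and its disjunction closes the branch using $\Box\mathsf L$.

For the lower bound, a *matrix* is an element $u\in\mathbb F_2^{\{0,\dots,b\}\times[n]}$ whose columns sum to $0$. Row $i$ is *right* if it sums to $c_i$. The matrix is *critical* if exactly one row is not right. Let $w_i$ be the dead end whose true atoms are $r_i$ and the $q_l$ with $u_{i,l}=1$.

A matrix gives each subformula of $\chi_{b,n}$ a *root value*. Atoms and the formulae $\Box\neg(r_i\wedge P^{c_i})$ are false, $H_{i,l,\epsilon}$ is true iff $u_{i,l}\ne\epsilon$, and Boolean connectives are evaluated classically. All members of $\Theta$ are true, and all tails are false. Hence each root value is constant or depends on a single column.

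Say that $u$ *refutes* a sequent if all its non-root labels are children of the root, and these can be mapped to worlds $w_i$ of right rows so that all antecedent formulae are true and all consequent formulae are false. Formulae at the root take their root values. A sequent *mentions* column $l$ if its root carries a formula whose root value is a non-constant function of that column.

Independently fix each column, with probability $1/2$, to a uniformly random vector of sum $0$. Call the other columns *free*. Each column that a sequent mentions makes it irrefutable with probability at least $2^{-b-1}$. Suppose that $n$ is large and the proof has length less than $\frac12(1-2^{-b-1})^{-n/4}$. Then some outcome leaves at least $n/4$ columns free and makes every sequent mentioning at least $n/4$ columns irrefutable. From now on we consider only matrices consistent with this outcome.

Using one free column to make rows $1,\dots,b$ right, we obtain a critical matrix. It refutes the end sequent, and no matrix refutes an initial sequent. For a contradiction, it suffices to show that if a critical matrix $u$ refutes a conclusion, then some critical matrix refutes a premise.

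For ${\to}\mathsf L$, ${\to}\mathsf R$, $\mathsf{cut}$ and $\mathsf{4L}$, keep $u$. The same works for $\Box\mathsf L$, since the body of a true $H_{i,l,\epsilon}$ holds at every $w_j$. For $\mathsf{str}$, compose the maps if the root is sent to the root. Otherwise, the premise would be a valid flat sequent that fails at a dead end, which is impossible.

A $\Box\mathsf R$ inference must act at the root, on some $H_{i,l,\epsilon}$ or $\Box\neg(r_i\wedge P^{c_i})$. If row $i$ is right, map the fresh label to $w_i$. Suppose it is not. The premise has width at most $b$, so the conclusion has at most $b-1$ children, and some right row $j$ is unused. Choose a free column that the conclusion does not mention, and flip its entries in rows $i$ and $j$. The new matrix is critical and still refutes the conclusion. Its row $i$ is right, so the previous case applies. ∎

**Remark 4.2.** Width $1$ covers the line-like proofs and the linear nested calculus of [20]. It also covers the Gentzen calculus of [24] with analytic cut, whose modal rule is derived by $\mathsf{str}$, $\Box\mathsf L$, $\mathsf{4L}$ and $\Box\mathsf R$. None of these polynomially simulates $\mathsf{CSGL}$, even with reuse of sequents.

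**Polynomial Width.** We next force sequents to be much wider than the formula being proved. Let $1\le k\le n$, let $W$ be the least power of two with $W\ge n^{k+2}$, and put $\ell:=2\log W$. Identify the *cells* of a $W\times W$ grid with the binary strings of length $\ell$.

A *literal* is a signed cell $+c$ or $-c$. The *clause* of $c$ contains $-c'$ for each cell $c'$ directly to the right of or below $c$. It also contains $+c$, unless $c$ is the top left cell. A *choice* $g$ selects a literal $g(c)$ from each clause. A *clash* is a pair of cells whose selected literals are complementary.

**Lemma 4.3.** *Any sequence of fewer than $W$ adaptive queries to $g$ can be answered so that no two queried cells clash.*

*Proof.* Maintain a path, moving right and down, from the top left cell to the cell in the first unqueried row and first unqueried column. When a new cell is queried, extend the path along the old row to the new column, and then down to the new row. None of the added cells was queried earlier. If the queried cell $c$ is off the path, answer $+c$. Otherwise answer $-c'$, where $c'$ follows $c$ on the path. Negative answers name cells on the path, and positive answers name cells that never join it. ∎

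Our formula uses atoms $a_1,\dots,a_\ell$ for levels, $d_1,\dots,d_\ell$ for a cell, $e_0,\dots,e_\ell$ for a literal with sign $e_0$, and $p_1,\dots,p_n$ for *slots*. Let $\mathit{Lit}$ be a box-free formula of size $\ell^{O(1)}$ stating that the literal $e$ belongs to the clause of the cell $d$. Put
$$Q_{n+1}:=\bot,\qquad Q_i:=p_i\vee Q_{i+1},\qquad G_{i,j,\epsilon}:=\Box(p_i\to e_j^\epsilon).$$
Define $\psi_{k,n}:=\Theta\Rightarrow\bot$, where $\Theta$ lists the following formulae, for all indices in range and $\epsilon\in\{0,1\}$:

1. $\Diamond(a_1\wedge d_1^\epsilon)$, $\ \Box(a_j\to\Diamond(a_{j+1}\wedge d_{j+1}^\epsilon))$, and $\Box(a_j\to(d_j^\epsilon\to\Box d_j^\epsilon))$;
2. $\Box(a_\ell\to\mathit{Lit})$ and $\Box(e_j\vee\neg e_j)$;
3. $\Box(a_\ell\to Q_1)$;
4. the *slot clauses* $G_{i,j,0}\vee G_{i,j,1}$ and, for $i<i'$, $E_0\vee\dots\vee E_\ell$, where
$$E_0:=\bigvee_\epsilon(G_{i,0,\epsilon}\wedge G_{i',0,\epsilon}),\qquad E_j:=\bigvee_\epsilon(G_{i,j,\epsilon}\wedge G_{i',j,1-\epsilon})\quad(j\ge1).$$

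Thus every cell has a world, which selects a literal and registers it in a slot. A slot holds at most one literal, and no two slots hold complementary literals. The size of $\psi_{k,n}$ is $n^{O(1)}$, uniformly in $k$.

**Theorem 4.4.** *For all large $n$ and $1\le k\le n$, the formula $\psi_{k,n}$ has a $\mathsf{CSGL}$ proof of size $n^{O(k)}$. Every tree-like proof of it in $\mathsf{CSGL}+\mathsf{str}$ of width at most $n^k$ has length greater than $2^{n/2-2}$.*

*Proof.* For the upper bound, use group 1 to build a binary tree of labels with one leaf for each cell. Two leaves carrying complementary literals yield a proof of length $n^{O(1)}$: split $Q_1$ at both, split the appropriate slot clause, and apply $\Box\mathsf L$.

Now visit the cells in reverse lexicographic order of (row, column). At each cell $c$, distinguish the $2^{\ell+1}$ values of $e$. Values outside the clause contradict $\mathit{Lit}$. A negative literal of the clause is complementary to the positive literal at a cell visited earlier. Only the case $+c$ continues, and at the top left cell no case continues. The total size is $(nW)^{O(1)}$.

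For the lower bound, suppose that a proof of width at most $n^k$ has length $L\le2^{n/2-2}$. We use it to find a clash with few queries.

*Models.* Take the frame of binary strings of length at most $\ell$, ordered by proper prefix. Let $a_j$ hold at the strings of length $j$, and let $d_j$ hold where bit $j$ exists and is $1$. An *allocation* $\lambda$ is a partial map from slots to cells and a symbol $\mathsf{none}$. Slots outside its domain are *free*.

In the model $K(g,\lambda)$, the atoms $e_j$ spell $g(c)$ at each cell $c$ and are false elsewhere. The atom $p_i$ holds exactly at $\lambda(i)$ if this is a cell, and nowhere otherwise. Groups 1 and 2 are true at the empty string.

*Pruning.* We select a subtree $\pi$ of the proof, independently of $g$. Each node receives an allocation $\lambda$ and a relation-preserving map $\mu$ from labels to worlds. At the end sequent, $\lambda$ is empty and $\mu$ gives the empty string. Premises are kept and inherit these data, composed with the label map at $\mathsf{str}$, with three exceptions.

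- (a) At $\Box\mathsf R$, polarity shows that the principal formula is some $x:\Box\neg(a_j\wedge d_j^\epsilon)$. Map the fresh label to a successor of $\mu(x)$ satisfying $a_j\wedge d_j^\epsilon$. If there is none, discard the premise.
- (b) At ${\to}\mathsf L$ on a slot clause that has a free slot, allocate $\mathsf{none}$ to its free slots. Keep only a premise with a shortest subproof.
- (c) At ${\to}\mathsf L$ on $y:Q_i$, where $\mu(y)$ is a cell and $i$ is the least free slot, allocate $\mu(y)$ to the two least free slots. Keep only a premise with a shortest subproof.

Steps (b) and (c) use at most two slots and at least halve the subproof. Hence at most $2\log L\le n-4$ slots are allocated at any node, and (c) is always possible.

*Support.* Fix $g$ and a node of $\pi$. A formula occurrence is *settled* if it contains no $p_i$ with $i$ free and has the required value in $K(g,\lambda)$ under $\mu$: true in the antecedent, false in the consequent. The following occurrences are *pending*:

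- tails of $\psi_{k,n}$ in the consequent, and slot clauses in the antecedent, at labels mapped to the empty string;
- $\Box(a_\ell\to Q_1)$ and $a_\ell\to Q_1$ in the antecedent;
- $y:Q_i$ in the antecedent, where $i\le n$ and $\mu(y)$ is a cell, provided that $\lambda(i')=\mu(y)$ for some $i'\ge i$ or no slot below $i$ is free.

A node is *supported* if all its formulae are settled or pending. Both properties survive extensions of $\lambda$. The end sequent is supported, and no initial sequent is.

For a node $v$, let $C_v$ be the set of cells in the ranges of $\mu$ and $\lambda$. Only leaves of the sequent can be mapped to cells, so $|C_v|\le n^k+n$. Whether $v$ is supported depends only on $g|_{C_v}$. Indeed, the boxed subformulae involving $e$ are those of group 2, which are always true, and the $G_{i,j,\epsilon}$, which depend on $g$ only at $\lambda(i)$.

*Claim: if $v$ is supported and $C_v$ contains no clash, then $v$ has a supported premise in $\pi$.*

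This is immediate for $\mathsf{str}$. If the principal formula is settled, choose a premise according to truth in the model. In case (a), the diagonal formula is true because no world of level $j$ sees another. Rules applied to tails, to $\Box(a_\ell\to Q_1)$, or to $a_\ell\to Q_1$ have a premise whose new formulae are settled or pending.

Consider a pending slot clause. If it has no free slot, it is true because $C_v$ contains no clash, so it is settled. Otherwise (b) applies. A slot with value $\mathsf{none}$ makes all its formulae $G_{i,j,\epsilon}$ true, and any allocated slot makes one of $G_{i,j,0},G_{i,j,1}$ true for each $j$. So both disjuncts of a one-slot clause are true, as is every $E_j$ of a two-slot clause. Either premise is then supported.

Finally, consider a pending $y:Q_i$. If (c) applies, then $p_i$ becomes true at $\mu(y)$ and $y:Q_{i+1}$ becomes pending, so either premise is supported. Otherwise both premises were kept. If $\lambda(i)=\mu(y)$, take the one with $y:\neg p_i$ in the consequent. If not, then either a later slot has value $\mu(y)$, or no slot up to $i$ is free. In both cases $i<n$ and $y:Q_{i+1}$ is pending. This proves the claim.

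*Search.* Test a node that splits $\pi$ into two parts, each containing at most about two thirds of its nodes. If the node is supported, continue in its subtree. Otherwise, delete that subtree and continue in the rest. After $O(\log L)$ tests, we have a supported node $v$ with no supported premise in $\pi$. All of $C_v$ has been queried, and it contains a clash by the claim. The search makes $O(n(n^k+n))<W$ queries, contradicting Lemma 4.3. ∎

## 5 The Cost of Polynomial Space

With unrestricted cut, a wide sequent can be packed into one formula, so we now measure space instead of width.

**Theorem 5.1.** *Let $\mathsf P$ be $\mathsf{CSGL}+\mathsf{str}+\mathsf{cut}$ or a fan system. For all large $n$ and $1\le k\le n^{1/4}$, there is a formula $\varphi_{k,n}$ of size $n^{O(1)}$ such that:*

1. *it has a $\mathsf P$-proof of size $n^{O(k)}$;*
2. *it has a $\mathsf P$-proof in space $n^{O(1)}$;*
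3. *each of its $\mathsf P$-proofs in space at most $n^k$ has length at least $2^{n^{1/3}}$.*

*The implied constants do not depend on $k$. In the sequent calculus, the proofs in (1) and (2) are cut-free and have width $2$.*

Throughout this section, $n$ is large and $1\le k\le n^{1/4}$.

**A Constraint Problem.** Take layers $0,\dots,n$ with $2n$ *nodes* each, and call one node of layer $0$ the *source*. Each node $u$ has variables $(u,0),\dots,(u,k)$.

A value of $(u,i)$ consists of two bits $b,c$ and, unless $u$ is in the last layer, an ordered pair of distinct *targets* in the next layer. The variable *sends* $b$ to its first target and $c$ to its second. Its *share* is $b+c\in\mathbb F_2$. At the source, we allow only share $1$ for $i=0$ and share $0$ for $i>0$. In the last layer, we require $b=0$ for $i=0$ and $c=0$ for $i=k$.

A *conflict* is an assignment to two variables of one of the following kinds:

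- (C1) $(u,i)$ and $(u,i+1)$ have different pairs of targets;
- (C2) $(u,i)$ sends to $u'$ a bit different from the share of $(u',i)$;
- (C3) $u$ is in the last layer, and the bit $c$ of $(u,i)$ differs from the bit $b$ of $(u,i+1)$.

Let $V$ be the set of variables and $D_v$ the domain of $v$. Then $|V|\le2n^3$ and $|D_v|\le d:=16n^2$.

A vector of bits is *odd* or *even* according to its sum, and a fully assigned node has the parity of its vector of shares. In the absence of conflicts, the source is odd, nodes in the last layer are even, and an odd node sends an odd vector to exactly one target. So every total assignment contains a conflict.

**Definition 5.2 (Position).** A *position* is a conflict-free assignment to all variables of a set $U$ of at most $n$ nodes such that:

- (P1) distinct nodes of $U$ have no common target;
- (P2) every odd node of $U$ other than the source is a target of an odd node of $U$;
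- (P3) even nodes of $U$ send only even vectors.

The odd nodes of a position, if any, form a path $u_0,\dots,u_r$ from the source, with $u_j$ in layer $j$. Part (b) of the next lemma says that $k$ variables cannot witness how far this path has advanced.

**Lemma 5.3.** *(a) A position on fewer than $n$ nodes extends to a position on any one further node.*

*(b) Let $\alpha\subseteq\gamma$ be positions, and let $J\subseteq\operatorname{dom}\gamma$ with $|J|\le k$. Then some position contains $\alpha\cup\gamma|_J$ and assigns exactly the nodes of $\alpha$ and the nodes meeting $J$.*

*Proof.* (a) Give the new node its prescribed shares if it is the source, the vector sent to it if it is a target, and zero shares otherwise.

If it lies in the last layer, its vector is even, since an odd sender would end a path of $n$ assigned nodes. Use partial sums of the shares for the bits $b,c$.

Otherwise, at most $2(n-1)$ nodes of the next layer are assigned or are targets. Choose two others as targets. Send the vector of shares to the first and zero to the second.

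(b) Let $U'$ be the required set of nodes, and restrict $\gamma$ to $U'$. If $U'$ contains all odd nodes $u_0,\dots,u_r$ of $\gamma$, we are done. Otherwise, let $j$ be least with $u_j\notin U'$. By (P1) and (P2), $\alpha$ assigns no $u_t$ with $t>j$.

Choose $i\in\{0,\dots,k\}$ such that $J$ contains no variable of the form $(u,i)$. For each $u_t\in U'$ with $t>j$, flip bit $i$ of the odd vector that it sends. These nodes become even and send even vectors. None of them is the source or lies in the last layer.

The only constraints affected are instances of (C2) between consecutive nodes $u_t,u_{t+1}\in U'$ with $t>j$, and there both sides were flipped. The remaining odd nodes are $u_0,\dots,u_{j-1}$. So the result is a position containing $\alpha\cup\gamma|_J$. ∎

**The Formulae.** Put $m:=n^{10}$, and take atoms $p_{v,a}$ and $q_{v,a,\sigma}$ for $v\in V$, $a\in[m]$ and $\sigma\in D_v$. A *placed conflict* $c$ consists of a conflict $\{v\mapsto\sigma,v'\mapsto\sigma'\}$ and numbers $a,a'\in[m]$. Define
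$$A:=\bigwedge_v\bigvee_a p_{v,a},\qquad B:=\bigwedge_{v,a}\bigvee_\sigma q_{v,a,\sigma},$$
$$A_c:=p_{v,a}\wedge p_{v',a'},\qquad B_c:=q_{v,a,\sigma}\wedge q_{v',a',\sigma'}.$$
Thus $A$ selects a copy of each variable, and $B$ gives values to all copies. Let $\Theta$ list the formulae $\Box\neg A_c\vee\Box\neg B_c$, and put
$$\varphi_{k,n}:=\Theta\Rightarrow(\Box\neg A\vee\Box\neg B).$$
For superintuitionistic logics, erase the boxes and take $\wedge,\vee$ as primitive.

*Proof of Theorem 5.1(1) and (2).* For a partial assignment $\alpha$ and $a\in[m]^{\operatorname{dom}\alpha}$, let $S(\alpha,a)$ be the sequent
$$xRy,\ xRz,\ x:\Theta,\ y:A,\ z:B,\ \{y:p_{v,a_v},\ z:q_{v,a_v,\alpha(v)}\}_{v\in\operatorname{dom}\alpha}\ \vdash .$$
Each of the following has a cut-free derivation of size $n^{O(1)}$:

- $S(\alpha,a)$, if $\alpha$ contains a conflict, by splitting the corresponding member of $\Theta$;
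- $S(\alpha,a)$ from any of its restrictions, by $\mathsf{str}$;
- $S(\alpha,a)$ from all its extensions to a given further variable, by splitting a conjunct of $A$ and then one of $B$;
- $\varphi_{k,n}$ from $S(\emptyset,\emptyset)$.

For a Hilbert system, replace $S(\alpha,a)$ by
$$\Theta\Rightarrow\Big(\Box\neg\big(A\wedge\textstyle\bigwedge_v p_{v,a_v}\big)\vee\Box\neg\big(B\wedge\bigwedge_v q_{v,a_v,\alpha(v)}\big)\Big).$$
The same four steps have polynomial-size derivations in $\mathsf K$ and, without boxes, in intuitionistic logic. The third uses distributivity of $\vee$ over finite conjunctions, first for the values and then for the copies.

For (1), derive $S(\alpha,a)$ for every $\alpha$ that assigns exactly one node and makes it odd, starting from the last layer. If $\alpha$ has no conflict, the node has two targets. Every extension of $\alpha$ to these targets contains a conflict or makes a target odd, and so follows from earlier work. Finally, derive $S(\emptyset,\emptyset)$ by branching on the source. No assignment used has more than $3(k+1)$ variables, so the size is $n^{O(k)}$.

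For (2), branch depth-first on all variables. At most $O(|V|md)$ of the $S(\alpha,a)$ are stored at a time. ∎

**From Proofs to Cover Systems.** Let $\mathcal X:=[m]^V$ and $\mathcal Y:=\prod_{(v,a)\in V\times[m]}D_v$. For $\eta\in\mathcal Y$, $J\subseteq V$ and $a\in[m]^J$, let $\eta[a]$ be the assignment $v\mapsto\eta(v,a_v)$ on $J$. A *rectangle* is a product of a subset of $\mathcal X$ and a subset of $\mathcal Y$. A placed conflict $c$ determines the sets
$$X_c:=\{\xi:\xi_v=a,\ \xi_{v'}=a'\},\qquad Y_c:=\{\eta:\eta(v,a)=\sigma,\ \eta(v',a')=\sigma'\}.$$

**Definition 5.4 (Cover System).** A *cover system* has finitely many *gates* $g$, each with a set $Y_g\subseteq\mathcal Y$, and rules of two kinds:

- *input rules* $c\triangleright g$, where $c$ is a placed conflict and $Y_g\subseteq Y_c$;
- *cover rules* $g_1,\dots,g_r\triangleright g$, where $r\ge0$ and $Y_g\subseteq Y_{g_1}\cup\dots\cup Y_{g_r}$.

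The gates *derived from* $\xi\in\mathcal X$ form the least set that is closed under the cover rules and contains $g$ for each rule $c\triangleright g$ with $\xi\in X_c$. The system is *complete* if some gate $g$ with $Y_g=\mathcal Y$ is derived from every $\xi$.

A *layout* is a sequence of sets of gates, called *bags*, such that each gate occupies a non-empty interval of bags, and the gates of each rule lie in a common bag.

Put $s:=3n^k$.

**Lemma 5.5.** *A $\mathsf P$-proof of $\varphi_{k,n}$ of length $L$ in space at most $n^k$ yields a complete cover system with $O(n^kL)$ rules and a layout of $L$ bags, each of size at most $s$.*

*Proof.* Let $\Omega$ be the set of classical valuations, viewed as dead ends. Write $\|\psi\|$ for the set of those satisfying $\psi$. A *root valuation* $\nu$ assigns truth values to subsets of $\Omega$. Under $\nu$, atoms are false and $\Box\psi$ has the value $\nu(\|\neg\psi\|)$. We *attach* to a formula the set $\emptyset$ and the sets $\|\neg\psi\|$ for its subformulae $\Box\psi$.

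For a child $y$ of the root of a sequent, put $F_y:=\emptyset$ if $y$ has a child. Otherwise, let $F_y$ be the set of dead ends that satisfy all antecedent formulae at $y$ and no consequent formula at $y$. We attach to the sequent these sets and the sets attached to its formulae. The sequent is *true under $\nu$* if an antecedent formula at the root is false, a consequent formula at the root is true, or some $\nu(F_y)$ is true.

An *$\Omega$-rule* is an expression $F_1,\dots,F_r\triangleright F$ with $F\subseteq F_1\cup\dots\cup F_r$. We say that $\nu$ *obeys* it if $\nu(F)$ is true whenever all $\nu(F_i)$ are.

*Claim: each inference has a list of $O(n^k)$ $\Omega$-rules, among the sets attached to its premises and conclusion, such that it preserves truth under every $\nu$ obeying the list.*

*Sequent rules.* Include the rule $\triangleright\,\emptyset$. We may then assume that all $F_y$ in the conclusion are non-empty. In particular, its non-root labels are children of the root. This assumption also rules out initial sequents and $\Box\mathsf R$ inferences at a child.

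Initial sequents, propositional inferences and cuts at the root need no further rule. For a propositional inference or cut at a child $y$, the sets $F_y$ of the premises cover that of the conclusion, and we include this rule. An application of $\mathsf{4L}$ does not change $F_y$. For $\Box\mathsf L$ on $\Box\psi$, include $F'_y,\|\neg\psi\|\triangleright F_y$, where $F'_y$ belongs to the premise. For $\Box\mathsf R$ on $\Box\psi$ at the root, the fresh child has exactly the set $\|\neg\psi\|$, so no rule is needed.

Consider $\mathsf{str}$ with label map $h$. If $h$ preserves the root, include $F'_y\triangleright F_{h(y)}$ for each child $y$ in the premise. Otherwise, a valid flat sequent is mapped to a child $z$. Then $F_z=\emptyset$, contrary to our assumption.

*Fan systems.* We first translate the proof. In case 2 of Definition 2.1, recursively replace $\Box\psi$ by $\psi\wedge\Box\psi$. In case 3, first prefix every subformula with $\Box$, and then do the same. In each memory, the number of distinct boxed subformulae is now at most the original weight.

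Every translated inference is an instance of one of finitely many schematic rules, with axioms counted as rules. Each scheme preserves truth at all worlds in any model on a fan. In particular, every formula of the translated proof holds throughout $\Omega$.

For an instance under a substitution $\sigma$, list all $\Omega$-rules among the boundedly many sets $\|\neg\sigma\psi\|$ with $\Box\psi$ a subformula of the scheme. Suppose $\nu$ obeys them. From each false set we can pick a dead end lying in no true set. Form a fan with these dead ends. Give each schematic atom $p$ the value of $\sigma p$ at each dead end, and the $\nu$-value of $\sigma p$ at the root. By induction, every subformula of the scheme has the same value as its instance. If the premises are true under $\nu$, they hold everywhere in this model, so the conclusion is true under $\nu$. This proves the claim.

*The system.* Bag $i$ contains the sets attached to the memory at step $i$. Every bag also contains $\|A\|$, $\|B\|$, and all sets $\|A_c\|$, $\|B_c\|$ and $\|A_c\wedge B_c\|$. These number at most the subformulae of $\varphi_{k,n}$, hence at most $n^k$. So bags have size at most $s$.

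A gate is a set $F$ together with a maximal interval of bags containing it. Thus a sequent or formula keeps the same gates for as long as it stays in memory. Let $w_\eta\in\Omega$ make exactly the atoms $q_{v,a,\eta(v,a)}$ true, and give a gate with set $F$ the set $Y_g:=\{\eta:w_\eta\in F\}$.

Place the rules of inference $i$ in bag $i$. For each $c$, add the rules
$$c\triangleright\|B_c\|,\qquad \triangleright\,\|A_c\|,\qquad \|A_c\|\triangleright\|A_c\wedge B_c\|,\qquad \|B_c\|\triangleright\|A_c\wedge B_c\|.$$
The second is a cover rule because no $w_\eta$ satisfies $A_c$.

For completeness, fix $\xi$, and let $w_\xi$ make exactly the atoms $p_{v,\xi_v}$ true. Derive gates from $\xi$, using $\triangleright\,\|A_c\|$ only when $\xi\notin X_c$. No set obtained contains $w_\xi$, so $\|A\|$ is not obtained.

Call a gate true if it is obtained. This gives a root valuation on each bag, and by the claim the end of the proof is true. For each $c$, one of $\|A_c\|,\|B_c\|$ is true, and so is their intersection. Since atoms are false at the root, every member of $\Theta$ is true, also after translation. Hence $\|A\|$ or $\|B\|$ is true. Thus the gate $\|B\|$, whose set $Y_g$ is $\mathcal Y$, is derived from $\xi$. ∎

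**A Lower Bound for Cover Systems.** A non-empty $X\subseteq\mathcal X$ is *$\lambda$-spread outside $I$* if its members agree on $I$ and, for all $J\subseteq V\setminus I$ and $a\in[m]^J$, at most $\lambda^{-|J|}|X|$ of them satisfy $\xi_J=a$.

We use the following partition, from [12]. To *$(\lambda,\theta)$-split* a set whose members agree on $I$, repeat this step while at least $\theta$ elements remain. Choose a maximal $J\subseteq V\setminus I$ such that some value $\xi_J=a$ is taken by at least a $\lambda^{-|J|}$ fraction of the remaining elements. Remove those elements as a *piece of type $(J,a)$*. Each piece has at least $\theta\lambda^{-|J|}$ elements, and by maximality it is $\lambda$-spread outside $I\cup J$.

We also use Janson's inequality [15, Theorem 2.14]. Let a random set $Z$ contain the points of a finite set independently. Given a family of sets, let $\mu$ be the expected number of members contained in $Z$. Let $\Delta$ be the sum of $\Pr[M\cup M'\subseteq Z]$ over ordered pairs of intersecting members, including equal pairs. Then $Z$ contains no member with probability at most $e^{-\mu^2/(2\Delta)}$.

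The next lemma is a version of the full range lemma of [9, 18].

**Lemma 5.6.** *Let $X$ be $n^7$-spread outside $I\ne V$, and let $Y\subseteq\mathcal Y$ satisfy $|Y|\ge\frac12n^{-17n}|\mathcal Y|$. Then there is $\xi\in X$ such that $\eta[\xi_{V\setminus I}]$ takes every possible value as $\eta$ ranges over $Y$.*

*Proof.* Suppose each $\xi\in X$ misses a value $z^\xi$. Then $Y$ is contained in the event that $\eta[\xi_{V\setminus I}]\ne z^\xi$ for all $\xi\in X$. We bound the probability of this event for uniform $\eta$.

Fix values $z_v\in D_v$. For one pair $(v,a)$, replace $z^\xi_v$ by $z_v$ whenever $\xi_v=a$. Given all other entries of $\eta$, these $\xi$ forbid a set of values of $\eta(v,a)$. The replacement leaves an empty set empty and turns any other set into a singleton. So the probability does not decrease. Doing this for all pairs, we may assume that every $z^\xi$ equals $z$.

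Apply Janson's inequality to $Z:=\{(v,a):\eta(v,a)=z_v\}$ and the graphs of the maps $\xi_{V\setminus I}$. Since $X$ is spread,
$$\Delta/\mu^2\le\sum_{\emptyset\ne J\subseteq V}(d/n^7)^{|J|}\le 2|V|d/n^7\le64/n^2 .$$
The probability is therefore at most $e^{-n^2/128}<\frac12n^{-17n}$, a contradiction. ∎

**Definition 5.7 (State).** Consider tuples $(X,Y,I,\alpha)$ with $X\subseteq\mathcal X$, $Y\subseteq\mathcal Y$ and $I\subseteq V$. We require that $\alpha$ is a position on exactly the nodes meeting $I$, and that $\eta[\xi_I]=\alpha|_I$ throughout $X\times Y$. Such a tuple has *cost at most $C$* if
$$|X|\ge n^{-C-9|I|}|\mathcal X|\qquad\text{and}\qquad|Y|\ge n^{-17(C+|I|)}|\mathcal Y|.$$
A tuple of cost at most $n/2$ is a *state* if $X$ is $n^9$-spread outside $I$, and a *weak state* if $X$ is $n^8$-spread outside $I$.

A *refinement* shrinks $X,Y$ and extends $I,\alpha$, not necessarily strictly. A state *lies in* a rectangle that contains $X\times Y$. It *excludes* a rectangle if no state refining it lies in that rectangle.

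Since $|X|\le n^{-10|I|}|\mathcal X|$, the first cost inequality gives $|I|\le C$. Hence every weak state has $|Y|\ge n^{-17n}|\mathcal Y|$. Note also that there are at most $(|V|md)^j\le(n^{16}/4)^j$ triples $(J,a,\beta)$ with $|J|=j$, $a\in[m]^J$, and $\beta$ an assignment on $J$.

**Lemma 5.8.** *Let $(X,Y,I,\alpha)$ be a weak state of cost at most $C$. Let $X$ be colored with at most $2^t$ colors, where $C+t+1\le n/2$. Then some refining state has cost at most $C+t+1$ and a monochromatic first component.*

*Proof.* Split each color class with $\lambda=n^9$ and $\theta=|X|/2^{t+1}$. The union of the pieces contains at least half of $X$, so it is $n^7$-spread outside $I$.

For $\emptyset\ne J\subseteq V\setminus I$, delete from $Y$ every set $\{\eta\in Y:\eta[a]=\beta\}$ with $a\in[m]^J$ that has fewer than $n^{-16|J|}|Y|$ elements. This deletes at most a fraction $\sum_{j\ge1}4^{-j}=1/3$ of $Y$.

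Apply Lemma 5.6 to the union of the pieces and the rest of $Y$. The resulting $\xi$ lies in a piece $X'$, of type $(J,a)$ say. We have $|X'|\ge n^{-(C+t+1)-9|I\cup J|}|\mathcal X|$, so $|I\cup J|\le n/2$. By Lemma 5.3(a), extend $\alpha$ to a position $\alpha'$ on the nodes meeting $I\cup J$.

By the choice of $\xi$, the set $Y':=\{\eta\in Y:\eta[a]=\alpha'|_J\}$ has an element that was not deleted. Hence $|Y'|\ge n^{-16|J|}|Y|$, and $(X',Y',I\cup J,\alpha')$ is the required state. ∎

The next lemma handles a whole bag at cost $O(k)$. The use of two spread parameters follows [10].

**Lemma 5.9.** *Let a state have cost at most $C$, where $C+k+2\le n/2$, and let at most $s$ rectangles be given. Then some refining state of cost at most $C+k+2$ lies in one of them or excludes all of them.*

*Proof.* Let the state be $(X,Y,I,\alpha)$ and the rectangles $X_i\times Y_i$. Split each $X\cap X_i$ with $\lambda=n^8$ and $\theta=|X|/(2s)$. A piece of type $(J,a)$ has size between $\theta n^{-8|J|}$ and $n^{-9|J|}|X|$. Thus $n^{|J|}\le 2s=6n^k$, and so $|J|\le k$.

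For $|J|\le k$, put $Y_{i,a,\beta}:=\{\eta\in Y\cap Y_i:\eta[a]=\beta\}$. Call this set *small* if it has fewer than $n^{-17(k+1)}|Y|$ elements. There are at most $sn^{16k}$ such sets, so the small ones cover at most half of $Y$.

*Case 1.* There are a piece $X'$ of some $X\cap X_i$, of type $(J,a)$, and an assignment $\beta$ on $J$, such that $Y_{i,a,\beta}$ is not small and $\alpha\cup\beta$ is contained in a position.

Lemma 5.3(b) gives a position $\alpha'\supseteq\alpha\cup\beta$ on the nodes meeting $I\cup J$. Then $(X',Y_{i,a,\beta},I\cup J,\alpha')$ is a weak state of cost at most $C+k+1$. Lemma 5.8 with $t=0$ refines it to a state lying in $X_i\times Y_i$.

*Case 2.* Otherwise, delete from $X$ the elements left over from each splitting, and delete from $Y$ all small sets. At least half of each remains, so we have a weak state of cost at most $C+1$. Apply Lemma 5.8 with $t=0$. We show that the resulting state excludes every rectangle.

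Suppose a refining state $(X^*,Y^*,I^*,\alpha^*)$ lies in $X_i\times Y_i$. Take $\xi\in X^*$ as in Lemma 5.6. It belongs to a piece of $X\cap X_i$, of type $(J,a)$ say. Since $|I^*|+k\le n$, Lemma 5.3(a) extends $\alpha^*$ to a position $\gamma$ defined on $J$.

Some $\eta\in Y^*$ satisfies $\eta[a]=\gamma|_J$. This holds automatically on $J\cap I^*$, and can be arranged on the rest of $J$ by the choice of $\xi$. As $\eta$ was not deleted, $Y_{i,a,\gamma|_J}$ is not small. So Case 1 applies, a contradiction. ∎

**Lemma 5.10.** *Suppose a complete cover system has at most $2^t$ rules and a layout of at most $2^t$ bags, each of size at most $s$. Then $(k+3)(t+2)^2>n/2$.*

*Proof.* Suppose not. Put $X_{g,0}:=\emptyset$. Let $X_{g,\tau+1}$ be the union of the sets $X_c$ for the rules $c\triangleright g$ and the sets $\bigcap_jX_{g_j,\tau}$ for the rules $g_1,\dots,g_r\triangleright g$. The rectangles $R_{g,\tau}:=X_{g,\tau}\times Y_g$ increase with $\tau$ and are stable from $\tau=2^t$ on.

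We mark bags one at a time, maintaining the following invariant for some gate $g$ and some $\tau\le2^t$:

> The current state lies in $R_{g,\tau}$, and it excludes $R_{h,\tau}$ for every gate $h$ in a marked bag.

By completeness, this holds initially for the state $(\mathcal X,\mathcal Y,\emptyset,\emptyset)$ of cost $0$. The invariant implies that $g$ is in no marked bag. Call the maximal interval of unmarked bags containing the bags of $g$ the *gap*. Each phase will at least halve the gap.

Mark the middle bag $M$ of the gap, and apply Lemma 5.9 to $\{R_{h,\tau}:h\in M\}$. If all these rectangles are excluded, the phase ends.

Otherwise, perform a binary search on $\{0,\dots,\tau\}$ with at most $t$ more applications of Lemma 5.9. The rectangles $R_{h,0}$ are empty and hence excluded, and both outcomes of the lemma persist under refinement. We obtain $\tau'\in[\tau]$ and a state that lies in $R_{h,\tau'}$ for some $h\in M$ and excludes $R_{h',\tau'-1}$ for all $h'\in M$. Since $R_{h,\tau'}\subseteq R_{h,\tau}$, the gate $h$ is in no previously marked bag. So all its bags lie in the old gap.

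Color each $\xi$ of the current state by a rule that puts it into $X_{h,\tau'}$. Apply Lemma 5.8 to obtain a state $(X,Y,I,\alpha)$ with a single rule. This cannot be an input rule. If it were, we would have $X\times Y\subseteq X_c\times Y_c$. Since $X$ is spread, both variables of $c$ would lie in $I$, and $\alpha$ would contain a conflict.

So it is a cover rule, with at most $s$ distinct premises. For some premise $g'$, we have $|Y\cap Y_{g'}|\ge|Y|/s$. Replace $Y$ by this intersection, which adds at most $k$ to the cost. The invariant now holds for $g'$ and $\tau'-1$. As $g'$ shares a bag with $h$, the new gap is part of the old gap with $M$ removed.

A phase adds at most $(t+1)(k+2)+(t+1)+k\le(k+3)(t+2)$ to the cost. We can therefore complete $t+1$ phases within cost $n/2$. The gap is then empty, although it contains a bag of the current gate. This is a contradiction. ∎

*Proof of Theorem 5.1(3).* Given a proof of length $L$ in space at most $n^k$, Lemma 5.5 lets us apply Lemma 5.10 with $t=\log L+k\log n+O(1)$. Since $k\le n^{1/4}$, we obtain $(t+2)^2>n^{3/4}/8$. Hence
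$$\log L\ge n^{3/8}/3-n^{1/4}\log n-O(1)\ge n^{1/3}$$
for large $n$. ∎

**A Note on Proof-Search.** Fix a polynomial space bound. Since the exponent in the size of our formulae does not depend on $k$, we can choose a constant $k$ such that $n^k$ exceeds the bound on these inputs.

By Theorem 4.4, any procedure that traverses a $\mathsf{CSGL}$ proof, and stores its current sequent explicitly within the bound, takes exponential time on formulae with polynomial-size $\mathsf{CSGL}$ proofs. This holds however it selects rules or discards labels. Theorem 5.1 gives the corresponding statement for procedures that introduce cuts and cache sequents, provided that each derived sequent is stored until its last use. Taking $k=\lceil\log n\rceil$ gives, in each case, one family with quasi-polynomial proofs that defeats all polynomial bounds.

## 6 Concluding Remarks

Linearization gives every theorem of $\mathsf{GL}$ a proof of width $1$ in polynomial space [20]. We have shown that such economy is incompatible with keeping proofs short. For analytic proofs, each increase of a constant width can save an exponential amount. For cut-free tree-like proofs, no polynomial width preserves polynomial size. With arbitrary cuts and reuse, no polynomial space does so, in $\mathsf{GL}$ or in any fan system. These bounds concern proofs and the procedures that construct them; they say nothing about arbitrary decision algorithms.

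Three questions remain. We do not know whether Theorem 4.4 has an analogue for analytic proofs with unlimited reuse of sequents. Theorem 5.1 does not cover systems with a substitution rule, or logics of bounded branching, which are not valid on all fans. Finally, we have not optimized the exponents, and it is open whether the length bounds can be raised to $2^{N^{1-o(1)}}$ for formulae of size $N$.
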